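# Uniform Convergence Rates and Lower Bounds for Penalized Worst-Case CVA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wrong-way risk in a credit valuation adjustment (CVA) can be measured by maximizing expected loss over joint laws of exposures and default times, with fixed marginals and a relative entropy penalty. Glasserman and Yang proved that the simulation estimate is consistent for each fixed penalty, under an exponential moment condition. We show that, with finitely many default dates, convergence is uniform over all penalties under a first moment condition, and has order $N^{-1/2}$ in the number of paths $N$ under a second moment condition. For exposures in $[0,1]$ and $d$ default dates, the expected error in the CVA, uniformly in the penalty, is at most an absolute constant times
$$\min\{1,\ (d\ln^2(d+1)/N)^{1/4},\ (d^3/N)^{1/2}\}.$$
In the worst case over marginals and penalties, this order is attained when $N\le d^{5-\varepsilon}$ or $N\ge d^{5+\varepsilon}$, for any fixed $\varepsilon>0$, and it is attained up to a factor $\ln(d+1)$ for all $N$. No other estimator gains more than a further factor of order $\sqrt{\ln(d+1)}$. For the integral of a bounded function under the estimated joint law, the worst-case error has exact order $\min\{1,(d^3/N)^{1/2}\}$.

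**Keywords:** credit valuation adjustment, wrong-way risk, entropic optimal transport, sample complexity, minimax lower bound.

## 1 Introduction

The loss a firm suffers when a counterparty defaults depends on the date of the default and on the firm's exposure at that date. The expected discounted loss is the credit valuation adjustment, or CVA. Exposures and default times can each be modeled with some confidence, but their dependence is hard to calibrate. Adverse dependence is called wrong-way risk.

Glasserman and Yang [6] measure this risk by optimizing over the dependence. They fix the two marginal models and maximize the expected loss less $1/\theta$ times the relative entropy from independence. The expected loss under the maximizer is the penalized worst-case CVA. In practice the marginals are replaced by $N$ simulated outcomes. Theorem 4.1 of [6] states that, for fixed $\theta$ and under an exponential moment condition, the optimal objective value, the optimal joint law, and the CVA all converge as $N\to\infty$.

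A stress test, however, reports the CVA over a whole range of $\theta$, including large values at which the problem is nearly a linear program. It does so with finitely many paths and with a number $d$ of default dates that may be large. We therefore ask whether convergence is uniform in $\theta$, and how the error depends on $N$ and $d$.

We first show that all three conclusions hold uniformly over $\theta>0$ when the exposures have a first moment. With a second moment, the uniform error is of order $N^{-1/2}$. We then take exposures in $[0,1]$ and study the worst case over marginals and penalties. The three quantities have three different rates. The error in the objective value is at most of order $(d/N)^{1/2}$. The error in the joint law, tested against a bounded function, has order $\min\{1,(d^3/N)^{1/2}\}$. Up to logarithms, the error in the CVA has order $(d/N)^{1/4}$ for $d\le N\le d^5$ and order $(d^3/N)^{1/2}$ for $N\ge d^5$. Again up to logarithms, no estimator of the CVA does better.

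The penalized problem is an entropic optimal transport problem with one finitely supported marginal, and much has been learned about such problems since [6]. Stability in the marginals at fixed $\theta$ is treated by Ghosal, Nutz, and Bernton [5] and Eckstein and Nutz [4]. For the objective value with bounded costs, an $N^{-1/2}$ rate with a constant free of $\theta$ is due to Groppe and Hundrieser [10] and Stromme [17]. See Hundrieser, Staudt, and Munk [12] for the unpenalized problem and González-Sanz, Nutz, and Stromme [8] for other penalties. We use a version of this result and do not claim the rate as new.

The CVA is an integral against the optimizer, and the finite-sample bounds for optimizers in this literature deteriorate as $\theta$ grows. Rigollet and Stromme [16] obtain the rate $N^{-1/2}$ for bounded supports, with constants exponential in $\theta$. Stromme [17] obtains polynomial constants and the rate $N^{-1/4}$ for the density of the joint law. Pooladian, Divol, and Niles-Weed [15] estimate the conditional mean of the discrete variable when the other marginal has a density bounded above and below. The closest result is that of Gonzalez and Mena [7]. They prove the rate $N^{-1/2}$ for the joint density when one marginal is finite and the other sub-Gaussian, with a constant depending on $\theta$, the number of atoms, and the smallest atom. Leung, Okada, and Wong [13] find minimax rates in $(N,\theta)$, up to logarithms, for the objective value and the density, for power costs and general marginals on a cube.

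Our finite-sample bounds use a weaker error criterion for the joint law than [7], but one that suffices for the CVA. Their constants are absolute, they hold simultaneously for all $\theta$, and they require neither a density nor a lower bound on the default probabilities. The main contribution is the rate for the CVA, including the construction that shows both of its regimes to be unavoidable. Tools taken from elsewhere are credited where they are used.

Section 2 sets up the problem. Section 3 gives the convergence results and upper bounds. Section 4 gives the lower bounds and the example behind them, and Section 5 concludes. The theorems are proved in the appendices.

## 2 Problem Formulation

Let $X\in\mathbb R^d$, with law $p$, be the vector of discounted exposures at $d$ dates. Let $Y$, with law $q$, indicate the default date. Its possible values are the unit vectors $y_1,\dots,y_d$ and $y_{d+1}=0$. Write $c(x,y)=\langle x,y\rangle$ for the loss, $c_j(x)=c(x,y_j)$, and $q_j=q(y_j)$.

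The upper bounds use only the measurability of the functions $c_j$. They therefore apply to $X$ of any dimension and to any $Y$ with at most $d+1$ values. In proving them we discard values of probability zero, label the others $1,\dots,m$ with $m\le d+1$, and set $H(x)=\max_{j\le m}|c_j(x)|$.

Let $\Pi(p,q)$ be the set of joint laws with marginals $p$ and $q$, let $\nu=p\otimes q$, and let $D$ denote relative entropy. We assume throughout that
$$\mathbb E_\nu|\langle X,Y\rangle|<\infty,\tag{2.1}$$
or equivalently $\mathbb EH(X)<\infty$. For $\theta>0$, set
$$G_\theta=\max_{\mu\in\Pi(p,q)}\Big\{\int c\,d\mu-\frac1\theta D(\mu|\nu)\Big\},\qquad \mathrm{CVA}_\theta=\int c\,d\mu^\theta,\tag{2.2}$$
where $\mu^\theta$ is the maximizer. Let $p_N$ and $q_N$ be the empirical laws of two independent i.i.d. samples of size $N$ from $p$ and $q$. Replacing $(p,q,\nu)$ by $(p_N,q_N,p_N\otimes q_N)$ defines the estimates $\widehat G_\theta$, $\mu_N^\theta$, and $\widehat{\mathrm{CVA}}_\theta$ of [6].

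We recall the standard form of the solution. For $b\in\mathbb R^m$, define
$$\pi_{\theta,b}(j|x)=\frac{e^{\theta c_j(x)+b_j}}{\sum_l e^{\theta c_l(x)+b_l}},\qquad
\Psi(\theta,b)=\int\ln\sum_j e^{\theta c_j+b_j}\,dp-\sum_jq_j(b_j-\ln q_j).$$
For a kernel $\pi$, write $p\otimes\pi$ for the joint law and $p\pi$ for its second marginal. Every $\mu\in\Pi(p,q)$ satisfies
$$\theta\int c\,d\mu-D(\mu|\nu)=\Psi(\theta,b)-D(\mu|p\otimes\pi_{\theta,b}).$$
The function $\Psi(\theta,\cdot)$ is unchanged by adding a constant to all $b_j$. Up to an additive constant, it is at least $(\min_j q_j)(\max_j b_j-\min_j b_j)$. It thus has a minimizer $b$, at which $p\pi_{\theta,b}=q$. Hence the maximizer in (2.2) is unique, and
$$\theta G_\theta=\min_b\Psi(\theta,b),\qquad \mu^\theta=p\otimes\pi^\theta,\tag{2.3}$$
where $\pi^\theta$ is the kernel of the minimizer. Likewise $\mu^\theta_N=p_N\otimes\pi^\theta_N$, with $b_j=-\infty$ if $q_N(y_j)=0$. By strict convexity of $\Psi(\theta,\cdot)$ modulo constants, these kernels are continuous in $\theta$, so the suprema over $\theta$ below are measurable.

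The function $\Phi(\theta)=\sup_\mu\{\theta\int c\,d\mu-D(\mu|\nu)\}$ is finite and convex on $\mathbb R$ and vanishes at zero. At $\theta>0$ it equals $\theta G_\theta$ and has subgradient $\mathrm{CVA}_\theta$. The same holds for its sample version $\Phi_N$. Therefore
$$\widehat G_\theta-G_\theta=\frac1\theta\int_0^\theta(\widehat{\mathrm{CVA}}_t-\mathrm{CVA}_t)\,dt.\tag{2.4}$$

We write $\|r-r'\|=\frac12\|r-r'\|_1$ for the total variation distance between probability vectors. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants only.

## 3 Estimation Uniformly in the Penalty

### 3.1 Convergence as $N\to\infty$

Our first result strengthens each part of Theorem 4.1 of [6]. For nonnegative exposures, (2.1) is weaker than the exponential moment assumed there.

**Theorem 3.1.** *Suppose $Y$ takes at most $d+1$ values and (2.1) holds.*

*(i) For every measurable function $g(x,y)$ with values in $[0,1]$,*
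$$\mathbb E\sup_{\theta>0}\Big|\int g\,d\mu^\theta_N-\int g\,d\mu^\theta\Big|\lesssim\sqrt{d^3/N}.$$

*(ii) Almost surely,*
$$\sup_{\theta>0}|\widehat G_\theta-G_\theta|\le\sup_{\theta>0}|\widehat{\mathrm{CVA}}_\theta-\mathrm{CVA}_\theta|\to0,\tag{3.1}$$
*and $\sup_{\theta>0}|\int g\,d\mu^\theta_N-\int g\,d\mu^\theta|\to0$ for all bounded continuous $g$.*

*(iii) If $\mathbb E_\nu\langle X,Y\rangle^2<\infty$, both suprema in (3.1) are $O_P(N^{-1/2})$, with constants depending on $p$ and $q$.*

The proof is in Appendix A. The moment conditions cannot be lowered in general, because $\widehat{\mathrm{CVA}}_\theta$ is an ordinary sample mean when $Y$ is constant.

### 3.2 Dependence on the Number of Dates

To compare different marginals we fix the scale of the losses. Define
$$R(d,N)=\min\Big\{1,\ \Big(\frac{d\ln^2(d+1)}N\Big)^{1/4},\ \Big(\frac{d^3}N\Big)^{1/2}\Big\}.$$

**Theorem 3.2.** *Suppose $Y$ takes at most $d+1$ values and $0\le\langle X,Y\rangle\le1$, $\nu$-a.s. For all $d,N\ge1$,*
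$$\mathbb E\sup_{\theta>0}|\widehat G_\theta-G_\theta|\lesssim\sqrt{d/N},\tag{3.2}$$
$$\mathbb E\sup_{\theta>0}|\widehat{\mathrm{CVA}}_\theta-\mathrm{CVA}_\theta|\lesssim R(d,N).\tag{3.3}$$

The proof is in Appendix B. Inequality (3.2) is the rate of [10, 17], with the supremum over $\theta$ inside the expectation. The fourth root in (3.3) arises because the CVA is a derivative of $\theta G_\theta$, a function whose curvature is at most of order $\ln(d+1)/\theta$.

### 3.3 The Constrained Problem

Glasserman and Yang also consider an entropy budget $\eta>0$ in place of a penalty. Let $C_\eta$ be the supremum of $\int c\,d\mu$ over $\mu\in\Pi(p,q)$ with $D(\mu|\nu)\le\eta$, and let $\widehat C_\eta$ be its sample version.

**Corollary 3.1.** *Under the conditions of Theorem 3.2, $\mathbb E\sup_{\eta>0}|\widehat C_\eta-C_\eta|\lesssim\sqrt{d/N}$.*

*Proof.* Clearly $C_\eta\le G_\theta+\eta/\theta$ for all $\theta$. The map $\eta\mapsto C_\eta$ is concave and nondecreasing on $[0,\infty)$, so it has a supergradient $\lambda\ge0$ at each $\eta>0$. Then $\int c\,d\mu\le C_\eta+\lambda(D(\mu|\nu)-\eta)$ for all $\mu\in\Pi(p,q)$. Taking $\theta=1/\lambda$, or $\theta\to\infty$ if $\lambda=0$, gives $C_\eta=\inf_\theta(G_\theta+\eta/\theta)$. The same holds for the sample problem, and (3.2) applies. □

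## 4 Lower Bounds

### 4.1 Worst-Case Error

In this section the $y_j$ are the default indicators of Section 2. Suprema are over $\theta>0$, laws $p$ on $[0,1]^d$, and laws $q$ on $\{y_1,\dots,y_{d+1}\}$. An estimator $T$ may depend on both samples, on $\theta$, and on $q$ itself.

**Theorem 4.1.** *(i) For all $d,N\ge1$, with $g$ ranging over nonrandom measurable functions with values in $[0,1]$,*
$$\sup_{\theta,p,q,g}\mathbb E\Big|\int g\,d\mu^\theta_N-\int g\,d\mu^\theta\Big|\gtrsim\min\{1,\sqrt{d^3/N}\}.$$

*(ii) For each $\varepsilon\in(0,1]$ there is $\kappa_\varepsilon>0$ such that, if $N\le d^{5-\varepsilon}$ or $N\ge d^{5+\varepsilon}$, then*
$$\sup_{\theta,p,q}\mathbb E|\widehat{\mathrm{CVA}}_\theta-\mathrm{CVA}_\theta|\ge\kappa_\varepsilon R(d,N),\qquad
\inf_T\sup_{\theta,p,q}\mathbb E|T-\mathrm{CVA}_\theta|\ge\frac{\kappa_\varepsilon R(d,N)}{\sqrt{\ln(d+1)}}.$$

*(iii) For all $d,N\ge1$, both inequalities in (ii) hold with $\kappa_\varepsilon$ replaced by $\kappa/\ln(d+1)$, where $\kappa>0$ is absolute.*

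The proof is in Appendix C. For illustration, take $N=d^3$ with $d$ large. The objective value and the constrained CVA are then estimated with error $O(1/d)$. The worst-case error of $\widehat{\mathrm{CVA}}_\theta$ has order $\sqrt{(\ln d)/d}$, and that of the joint law does not tend to zero. In particular, fixing the penalty and fixing the entropy budget lead to estimation problems of different difficulty.

### 4.2 A Chain Example

Choose integers $n,W\ge1$ and $k\ge2$ with $n+kW\le d$. Choose also $\lambda\in(0,1/2]$ and $L\ge\max\{1,\ln(W/\lambda)\}$, and set
$$\theta=41L,\qquad a=\frac{\ln(W/\lambda)}{\theta}.$$
Take disjoint sets of dates $V_0,V_1,\dots,V_k$, with $|V_0|=n$ and $|V_i|=W$ for $i\ge1$, and let $V$ be their union. We call $V_1\cup\dots\cup V_k$ the *chain*. Classify the pairs $(u,v)\in V\times V$ as follows.

| Type | Pairs | $z(u,v)$ | $e^{-\theta z(u,v)}$ |
|---|---|---|---|
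| diagonal | $u=v$ | $0$ | $1$ |
| link | $V_i\times V_{i+1}$, $1\le i<k$ | $a$ | $\lambda/W$ |
| gate | $V_0\times V_1$ and $V_k\times V_0$ | $1/41$ | $e^{-L}$ |
| leak | all others | $1$ | $e^{-41L}$ |

There is one market scenario for each $u\in V$. Its exposure is $1-z(u,v)$ at date $v\in V$ and zero at other dates. Both marginals can then be regarded as laws on $V$.

Define a joint law $B$ on $V\times V$. It puts mass $1/(2n)$ on each diagonal pair of $V_0$, mass $\alpha$ on each diagonal pair of the chain, and mass $\alpha\lambda/W$ on each link. Here $\alpha W(k+(k-1)\lambda)=1/2$, so
$$\frac1{4kW}\le\alpha\le\frac1{2kW}.$$
Let $p^0$ and $q^0$ be the marginals of $B$.

The idea is as follows. The two marginals agree on $V_0$, but sampling creates surpluses and deficits there, of total size about $f=\sqrt{n/N}$. Leaks are expensive, so most of the surplus travels through the whole chain to reach the deficits. Each of the $k-1$ layers of links gains mass of order $f$, and the CVA falls by an amount of order $akf$. To first order, a gain in entropy offsets this fall, so the objective value moves much less. The chain stays attractive as long as $k^2f/\lambda\lesssim L$. This restriction gives the fourth-root regime, and the restriction $k\le d$ gives the square-root regime.

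## 5 Concluding Remarks

With finitely many default dates and integrable exposures, the whole stress-test curve $\theta\mapsto\mathrm{CVA}_\theta$ is estimated consistently. For exposures in $[0,1]$, we have found its worst-case error up to constants, except when $N=d^{5+o(1)}$. In that window our bounds differ by at most a factor of order $\ln(d+1)$. We have not decided whether another estimator can gain the factor $\sqrt{\ln(d+1)}$ that Theorem 4.1 leaves open.

The lower bounds are worst-case statements. The examples for the CVA depend on $d$ and $N$ and use $\theta$ of order $\ln N$, so they are consistent with faster rates for a fixed model and penalty.

## A Proof of Theorem 3.1

We first bound the distance between two kernels by the distance between the marginals they produce. We then control those marginals uniformly in $\theta$ and $b$.

### A.1 Stability of the Kernel

The following lemma is an entropic counterpart of the stability bound for Laguerre cells of Bansil and Kitagawa [1]. It is also related to the ripple bounds for network flows of Granot and Veinott [9].

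**Lemma A.1.** *Let $\pi=\pi_{\theta,b}$ and $\pi'=\pi_{\theta,b'}$, where $b\in\mathbb R^m$ and some, but not all, entries of $b'$ may equal $-\infty$. For every probability measure $\rho$,*
$$\int\|\pi'(\cdot|x)-\pi(\cdot|x)\|\,d\rho(x)\le d\,\|\rho\pi'-\rho\pi\|.$$

*Proof.* Relabel so that $b'_j-b_j$ is nonincreasing in $j$. For every $x$, the ratio $\pi'(j|x)/\pi(j|x)$ is then nonincreasing. The differences $\pi'(j|x)-\pi(j|x)$ are thus first nonnegative and then nonpositive, and they sum to zero. Their partial sums $S_l(x)$ are therefore nonnegative, and
$$\|\pi'(\cdot|x)-\pi(\cdot|x)\|=\max_lS_l(x)\le\sum_{l=1}^{m-1}S_l(x).$$
Finally, $\int S_l\,d\rho=(\rho\pi'-\rho\pi)(\{1,\dots,l\})\le\|\rho\pi'-\rho\pi\|$. □

### A.2 Uniform Sampling Bounds

With suprema over $\theta>0$ and $b\in\mathbb R^m$, define
$$\begin{aligned}
\Delta&=\sup\|p_N\pi_{\theta,b}-p\pi_{\theta,b}\|+\|q_N-q\|,\\
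\Delta_g&=\sup\Big|\int\sum_jg(x,y_j)\pi_{\theta,b}(j|x)\,d(p_N-p)(x)\Big|,\\
\Delta'&=\sup\frac1\theta\Big|\int\ln\sum_je^{\theta c_j+b_j}\,d(p_N-p)\Big|+\|q_N-q\|.
\end{aligned}$$

**Lemma A.2.** *We have*
$$\mathbb E\Delta\lesssim\sqrt{d/N},\qquad \mathbb E\Delta_g\lesssim\big(\mathbb E\max_jg(X,y_j)^2\big)^{1/2}\sqrt{d/N}.$$
*If $0\le c_j\le1$ for all $j$, then $\mathbb E\Delta'\lesssim\sqrt{d/N}$. Moreover, $\Delta\to0$ a.s., and $\Delta_g\to0$ a.s. for each bounded $g$.*

The proof uses the Gumbel representation of logit probabilities; see [18] for its role in semi-discrete transport. It also uses a counting argument familiar from tropical geometry [3]. Similar uniform bounds for demand as a function of prices appear in [11].

*Proof.* We use the following consequence of Theorems 2.6.7 and 2.14.1 of van der Vaart and Wellner [19]. If a pointwise measurable class $\mathcal F$ has envelope $E$, and its subgraphs have VC dimension at most $v\ge1$, then
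$$\mathbb E\sup_{h\in\mathcal F}\Big|\int h\,d(p_N-p)\Big|\lesssim\|E\|_{L^2(p)}\sqrt{v/N}.\tag{A.1}$$

For $\beta\in\mathbb R^m$, let $J_\beta(x)$ be the smallest index maximizing $c_j(x)+\beta_j$. For each $x$, this label is unchanged if we add to $\beta$ a sufficiently small vector with strictly decreasing entries, and the maximizer then becomes unique.

Fix $x_1,\dots,x_n$. After such a perturbation, $(J_\beta(x_i))_i$ is the unique maximizer of $\sum_i(c_{j_i}(x_i)+\beta_{j_i})$ over labelings $(j_i)$. It is therefore the unique maximizer of $\sum_ic_{j_i}(x_i)$ among labelings that use each label the same number of times. The label counts thus determine the labeling. So at most $\binom{n+d}{d}$ labelings arise as $\beta$ varies.

Consider the three classes of functions of $x$
$$\{\mathbf 1\{J_\beta(x)\in S\}\}_{\beta,S},\qquad\{g(x,y_{J_\beta(x)})\}_\beta,\qquad\{\max_j(c_j(x)+\beta_j)-\max_j\beta_j\}_\beta,$$
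where $S\subseteq\{1,\dots,m\}$. The subgraphs of either of the first two pick out at most $2^{d+1}\binom{n+d}d$ subsets of $n$ points. At $n=8d$ this is at most $(36e)^d<2^n$, so their VC dimension is below $8d$.

For the third class, the complements of the subgraphs are preimages of lower orthants under $(x,t)\mapsto(c_j(x)-t)_j$. Its VC dimension is thus at most $m$. Its functions take values in $[0,1]$ when the $c_j$ do. The perturbation above, and continuity for the third class, show that each function is a pointwise limit of functions with rational $\beta$. Hence (A.1) applies to all three classes with $v=8d$.

Let $Z_1,\dots,Z_m$ be independent standard Gumbel variables, and put $\beta=(b+Z)/\theta$. Then
$$\pi_{\theta,b}(j|x)=\mathbb P_Z(J_\beta(x)=j),\qquad
\frac1\theta\ln\sum_je^{\theta c_j(x)+b_j}=\mathbb E_Z\max_j(c_j(x)+\beta_j)+\text{const},$$
where the constant does not depend on $x$. Up to additive constants, the integrands in $\Delta$, $\Delta_g$, and $\Delta'$ are therefore averages of functions from the three respective classes. Averaging does not increase the supremum in (A.1). Since also $\mathbb E\|q_N-q\|\le\sqrt{m/N}$, the expectation bounds follow.

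Changing one sample point changes $\Delta$, or $\Delta_g$ for bounded $g$, by $O(1/N)$. McDiarmid's inequality and the Borel–Cantelli lemma give the almost sure limits. □

### A.3 Convergence of the Joint Law and the CVA

Apply Lemma A.1 with $\rho=p_N$. Because $p_N\pi_N^\theta=q_N$ and $p\pi^\theta=q$,
$$\int\|\pi^\theta_N(\cdot|x)-\pi^\theta(\cdot|x)\|\,dp_N(x)\le d\,\|q_N-p_N\pi^\theta\|\le d\Delta.$$
Comparing both $\mu^\theta_N$ and $\mu^\theta$ with $p_N\otimes\pi^\theta$ gives, for $0\le g\le1$,
$$\sup_\theta\Big|\int g\,d\mu_N^\theta-\int g\,d\mu^\theta\Big|\le d\Delta+\Delta_g.\tag{A.2}$$
Lemma A.2 now proves (i). After rescaling, it also shows that the left side tends to zero a.s. for each bounded measurable $g$.

Apply this to a countable uniformly dense subset of the continuous functions of compact support. On one event of probability one, convergence then holds for all such functions, and $p_N$ converges weakly to $p$. Now let $g$ be bounded and continuous, and let $\chi(x)\in[0,1]$ be a continuous cutoff of compact support. Replacing $g$ by $g\chi$ changes the left side of (A.2) by at most $\sup|g|\int(1-\chi)\,d(p_N+p)$. The limit of this quantity can be made arbitrarily small, which proves the last assertion of (ii).

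Let $g_M$ be $c$ truncated to $[-M,M]$. Then
$$\sup_\theta|\widehat{\mathrm{CVA}}_\theta-\mathrm{CVA}_\theta|\le\sup_\theta\Big|\int g_M\,d(\mu^\theta_N-\mu^\theta)\Big|+\int(H-M)^+\,d(p_N+p).$$
The right side tends a.s. to $2\mathbb E(H(X)-M)^+$. Letting $M\to\infty$ through the integers and using (2.4) proves (3.1).

### A.4 The Rate under a Second Moment

Let $\sigma=\frac12\min_jq_j$ and $\bar H=\mathbb EH(X)+1$. Choose $M>0$ with $p(H>M)\le\sigma/4$. With probability tending to one,
$$\Delta\le\sigma,\qquad p_N(H>M)\le\sigma/2,\qquad\int H\,dp_N\le\bar H.$$
We work on this event, which does not depend on $\theta$.

Fix $\theta$ and write $\pi^\theta=\pi_{\theta,b}$ and $\pi^\theta_N=\pi_{\theta,b'}$. All entries of $p_N\pi^\theta$ and $p_N\pi^\theta_N$ are at least $\sigma$. Splitting the integral according to whether $H\le M$ gives $\sigma\le\sigma/2+\exp(2\theta M+b_j-b_l)$ for all $j,l$. Thus
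$$\max_{j,l}|b_j-b_l|\le2\theta M+\ln(2/\sigma).$$
The same bound holds for $b'$, and hence for $b+th$, where $h=b'-b$ and $0\le t\le1$.

Put $\pi_t=\pi_{\theta,b+th}$ and $w_{jl}(t)=\int\pi_t(j|x)\pi_t(l|x)\,dp_N(x)$. Where $H\le M$ we have $\pi_t(j|x)\ge\sigma e^{-4\theta M}/(2m)$, so
$$w_{jl}(t)\ge\frac{\sigma^2e^{-8\theta M}}{8m^2}.$$
Where $c_j(x)-c_l(x)>10M$, we have
$$\pi_t(j|x)\pi_t(l|x)\le\frac{\pi_t(l|x)}{\pi_t(j|x)}\le\frac2\sigma e^{-8\theta M}\le\frac{16m^2}{\sigma^3}w_{jl}(t).$$
The same holds with $j$ and $l$ exchanged. With $K=10M+32m^2\bar H/\sigma^3$, it follows that
$$\int\pi_t(j|x)\pi_t(l|x)\,|c_j(x)-c_l(x)|\,dp_N(x)\le Kw_{jl}(t).\tag{A.3}$$

Relabel so that $h$ is nonincreasing. For any vector $\xi$,
$$\frac{\partial}{\partial t}\sum_j\xi_j\pi_t(j|x)=\sum_{j<l}\pi_t(j|x)\pi_t(l|x)(\xi_j-\xi_l)(h_j-h_l).$$
Use this first with $\xi_j=c_j(x)$, together with (A.3), and then with $\xi_j=m-j$. We get
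$$\Big|\frac\partial{\partial t}\int c\,d(p_N\otimes\pi_t)\Big|\le K\sum_{j<l}w_{jl}(t)(h_j-h_l)\le K\frac\partial{\partial t}\sum_j(m-j)\,(p_N\pi_t)(j).$$
The integral of the right side over $[0,1]$ is at most $Kd\,\|q_N-p_N\pi^\theta\|\le Kd\Delta$. Since $K$ does not depend on $\theta$,
$$\sup_\theta|\widehat{\mathrm{CVA}}_\theta-\mathrm{CVA}_\theta|\le Kd\Delta+\Delta_c.$$
When $\mathbb EH(X)^2<\infty$, Lemma A.2 shows that this is $O_P(N^{-1/2})$. This proves (iii). □

## B Proof of Theorem 3.2

### B.1 The Optimal Objective Value

By (2.3), replacing $p$ by $p_N$ with $q$ fixed changes $G_\theta$ by at most the first term of $\Delta'$.

To replace $q$ by $q_N$, we use the shadow construction of Eckstein and Nutz [4]. Given $\mu\in\Pi(p_N,q)$, resample its second coordinate through the kernel of a maximal coupling of $q$ and $q_N$. The result $\mu'$ lies in $\Pi(p_N,q_N)$, and $|\int c\,d(\mu'-\mu)|\le\|q_N-q\|$. The same kernel maps $p_N\otimes q$ to $p_N\otimes q_N$. By the data processing inequality, $D(\mu'|p_N\otimes q_N)\le D(\mu|p_N\otimes q)$.

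The argument is symmetric in $q$ and $q_N$, so
$$|\Phi_N(\theta)-\Phi(\theta)|\le\theta\Delta'\quad\text{for all }\theta>0.\tag{B.1}$$
Lemma A.2 gives (3.2).

### B.2 A Curvature Bound

**Lemma B.1.** *Let $A=2+\ln(d+1)$. Under the conditions of Theorem 3.2, for $\theta>0$ and $|h|\le\theta/2$,*
$$\Phi(\theta+h)\le\Phi(\theta)+h\,\mathrm{CVA}_\theta+\frac{Ah^2}{2\theta}.$$

*Proof.* Let $b$ minimize $\Psi(\theta,\cdot)$. For $v\in\mathbb R^m$ and $|t|\le\theta/2$, put $\psi(t)=\Psi(\theta+t,b+tv)$. By (2.3), $\Phi(\theta+t)\le\psi(t)$, with equality at zero. Because $p\pi_{\theta,b}=q$, we have $\psi'(0)=\mathrm{CVA}_\theta$ for every $v$. Also
$$\psi''(t)=\int\operatorname{Var}\big(c_J(x)+v_J\big)\,dp(x),$$
where, for each $x$, the index $J$ has law $\pi=\pi_{\theta+t,b+tv}(\cdot|x)$.

With $v=0$, the variance is at most $1/4$.

With $v=b/\theta$, the variable $(\theta+t)(c_J(x)+v_J)$ differs from $\ln\pi(J)$ by a constant. Now $\mathbb P(-\ln\pi(J)>s)\le me^{-s}$. So the nonnegative variable $-\ln\pi(J)$ is stochastically dominated by $\ln m$ plus a standard exponential variable, and its second moment is at most $A^2$. Hence $\psi''(t)\le4A^2/\theta^2$.

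Choose the better of the two vectors $v$. Since $\min\{1/4,4A^2/\theta^2\}\le A/\theta$, Taylor's theorem completes the proof. □

### B.3 The CVA

The subgradient inequality gives $h\,\widehat{\mathrm{CVA}}_\theta\le\Phi_N(\theta+h)-\Phi_N(\theta)$. Combining it with Lemma B.1 and (B.1), we get, for $|h|\le\theta/2$,
$$h(\widehat{\mathrm{CVA}}_\theta-\mathrm{CVA}_\theta)\le\frac52\theta\Delta'+\frac{Ah^2}{2\theta}.$$
Taking $h=\pm s\theta$ yields
$$\sup_\theta|\widehat{\mathrm{CVA}}_\theta-\mathrm{CVA}_\theta|\le\frac{5\Delta'}{2s}+\frac{As}2,\qquad0<s\le\frac12.$$
If $0<\Delta'\le A/4$, the choice $s=\sqrt{\Delta'/A}$ bounds the left side by $3\sqrt{A\Delta'}$. That bound also holds when $\Delta'=0$, by letting $s\to0$. It holds when $\Delta'>A/4$ because the error is at most one.

Jensen's inequality and Lemma A.2 now give the second term of $R(d,N)$. The first term is trivial, and the third is Theorem 3.1(i) with $g=c$. □

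## C Proof of Theorem 4.1

We analyze the example of Section 4.2 for perturbed marginals, then introduce sampling, and finally choose the parameters.

### C.1 Flow through the Chain

For laws $p',q'$ on $V$, put
$$e=p'-p^0,\qquad e'=q'-q^0,\qquad F=\sum_{v\in V_0}(p'_v-q'_v)^+.$$
Let $U_i=V_1\cup\dots\cup V_i$ and $\zeta=|V|\exp(-L/2)$.

**Lemma C.1.** *Suppose that $kF\le1/5$ and $13k^2F/\lambda\le L$. Suppose also that*
$$|e(S)|,\ |e'(S)|\le\frac F{16W}\tag{C.1}$$
*whenever $S$ is a single state of the chain or one of the sets $U_i$. Then the maximizer $P$ of (2.2) for the marginals $(p',q')$ satisfies*
$$(k-1)(F/2-2\zeta)\le P(\mathrm{links})-B(\mathrm{links})\le(k-1)(11F+9\zeta),\tag{C.2}$$
$$P(\mathrm{gates})\le10F+8\zeta,\qquad P(\mathrm{leaks})\le F/8+\zeta.\tag{C.3}$$

*Proof.* Let $\omega_u=p'_u$ on $V_0$ and $\omega_u=\alpha$ on the chain, so $\sum_u\omega_u\le2$. Set $M(u,v)=\omega_u\exp(-\theta z(u,v))$. This matrix agrees with $B$ on the links and on the diagonal of the chain. Define
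$$I(Q)=\sum_{u,v}\varphi(Q(u,v),M(u,v)),\qquad\varphi(s,t)=s\ln(s/t)-s+t\ge0,$$
with $\varphi(0,t)=t$ for $t\ge0$. On $\Pi(p',q')$, the function $I$ differs by a constant from $-\theta$ times the objective in (2.2). So $P$ minimizes $I$.

*A feasible solution.* Put $F_0=F$ and $F_i=F+e(U_i)-e'(U_i)$. By (C.1), $|F_i-F|\le F/8$. Since $p^0=q^0$ on $V_0$ and $e-e'$ has total mass zero,
$$F_k=\sum_{v\in V_0}(q'_v-p'_v)^+.$$
For $u\in V_0$, let $o_u=(p'_u-q'_u)^+$. For $u\in V_i$ with $i\ge1$, let
$$s_u=e'_u-F_{i-1}/W,\qquad o_u=e_u-s_u.$$
Then $\sum_{u\in V_i}o_u=F_i$ for $0\le i\le k$. On the chain, (C.1) gives
$$o_u\ge0,\qquad\max\{|s_u|,o_u\}\le\frac{5F}{4W}\le\alpha.\tag{C.4}$$

Define $Q$ to be zero on leaks, and otherwise set
$$Q(u,v)=\begin{cases}
\min\{p'_u,q'_u\},&u=v\in V_0,\\
\alpha+s_u,&u=v\in U_k,\\
B(u,v)+o_u/W,&(u,v)\in V_i\times V_{i+1},\ 0\le i<k,\\
o_u(q'_v-p'_v)^+/F_k,&(u,v)\in V_k\times V_0.
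\end{cases}$$
The last expression is read as zero if $F=0$. All entries are nonnegative. On the chain, the row sums are $p^0_u+s_u+o_u=p'_u$, and the column sums are $q^0_v+s_v+F_{i-1}/W=q'_v$ for $v\in V_i$. On $V_0$ they are also $p'_u$ and $q'_v$. Thus $Q\in\Pi(p',q')$.

*Its objective value.* Since $\varphi(s,t)\le t-s$ for $s\le t$, the diagonal of $V_0$ contributes at most $F$ to $I(Q)$.

For the diagonal of the chain and the links, use $\varphi(s,t)\le(s-t)^2/t$ and (C.4). Their contribution is at most
$$\frac{kW}\alpha\Big(\frac{5F}{4W}\Big)^2+kW^2\,\frac W{\alpha\lambda}\Big(\frac{5F}{4W^2}\Big)^2\le\frac{25}4k^2F^2\Big(1+\frac1\lambda\Big)\le LF.$$

On a gate, $Q(u,v)\le o_u\le\omega_u$, so the contribution is at most $LQ(u,v)+M(u,v)$. On a leak it is $M(u,v)$. The gates have $Q$-mass $F+F_k\le17F/8$, and gates and leaks together have $M$-mass at most $2\zeta$. Since $L\ge1$,
$$I(P)\le I(Q)\le5LF+2\zeta.$$

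*Gates and leaks.* For every $\gamma$ we have $\varphi(s,t)\ge\gamma s-t\exp(\gamma)$. Sum this over gates with $\gamma=L/2$, and separately over leaks with $\gamma=40L$. In each case the terms $t\exp(\gamma)$ sum to at most $2\zeta$. Hence
$$\max\Big\{\frac L2P(\mathrm{gates}),\ 40L\,P(\mathrm{leaks})\Big\}\le5LF+4\zeta,$$
which proves (C.3).

*Links.* Write $P_i=P(V_i\times V_{i+1})$, and similarly $B_i$. The rows in $V_0$ carry off-diagonal mass at least $F$, so
$$F-P(\mathrm{leaks})\le P_0\le P(\mathrm{gates}).$$
Fix $1\le i<k$. Apart from leaks, mass enters $U_i$ only through $V_0\times V_1$ and leaves only through $V_i\times V_{i+1}$. Therefore
$$|p'(U_i)-q'(U_i)-(P_i-P_0)|\le P(\mathrm{leaks}).$$
Also $p'(U_i)-q'(U_i)=B_i+F_i-F$. It follows that $|P_i-B_i-P_0|\le F/4+\zeta$, and so
$$F/2-2\zeta\le P_i-B_i\le11F+9\zeta.$$
Summing over $i$ proves (C.2). □

The CVA under $P$ is $1-aP(\mathrm{links})-P(\mathrm{gates})/41-P(\mathrm{leaks})$. Put
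$$\Gamma=a(k-1),\qquad\Lambda=1-aB(\mathrm{links})-\int c\,dP.$$
When $\Gamma\ge1$, the lemma gives
$$\Gamma(F/2-2\zeta)\le\Lambda\le\Gamma(12F+11\zeta).\tag{C.5}$$

### C.2 Sampling Error

Let $f=\sqrt{n/N}$, and let $n_0$ be a sufficiently large absolute constant. In addition to the conditions of Section 4.2, assume that
$$n_0\le n\le N,\qquad W\le n^{1/4},\qquad kf\le\frac15,\qquad L\ge\max\Big\{\frac{13k^2f}\lambda,\ 8\ln N\Big\}.\tag{C.6}$$
Then $|V|\le2N$ and $\zeta\le2N^{-3}$. Lemma C.1 applies whenever $F\le f$ and (C.1) holds.

**Lemma C.2.** *Assume (C.6), and take $(p,q)=(p^0,q^0)$. Then*
$$\mathbb E|\mu^\theta_N(\mathrm{links})-\mu^\theta(\mathrm{links})|\gtrsim kf.$$
*If $\Gamma\ge1$, then also $\mathbb E|\widehat{\mathrm{CVA}}_\theta-\mathrm{CVA}_\theta|\gtrsim\Gamma f$.*

*Proof.* Consider $(p',q')=(p_N,q_N)$. For $v\in V_0$, the variable $Z=N(p_N(v)-q_N(v))$ is a sum of $N$ independent symmetric variables with values in $\{-1,0,1\}$. Its variance $\tau$ lies in $[N/(2n),N/n]$, and $\mathbb EZ^4\le\tau+3\tau^2\le5\tau^2$. Hölder's inequality gives $\sqrt{\tau/5}\le\mathbb E|Z|\le\sqrt\tau$. Hence
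$$\mathbb EF=\frac n{2N}\mathbb E|Z|\in[f/7,f/2].$$
Each of the $2N$ sample points affects $F$ by at most $1/N$. The Efron–Stein inequality gives $\operatorname{Var}F\le1/N=f^2/n$. For $n_0$ large, $f/8\le F\le f$ with probability at least $3/4$.

Order $V$ so that each $U_i$ is an interval. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-4\exp(-8)$, all intervals $S$ satisfy $|e(S)|,|e'(S)|\le4/\sqrt N$. For $n_0$ large, $4/\sqrt N\le f/(128W)$.

Thus, with probability at least $1/2$, Lemma C.1 applies to $(p_N,q_N)$ with $F\ge f/8$. It also applies to $(p^0,q^0)$, with $F=0$. On this event, (C.2) shows that the link masses differ by at least $(k-1)(f/16-11\zeta)$. If $\Gamma\ge1$, (C.5) shows that the CVAs differ by at least $\Gamma(f/16-13\zeta)$. Finally, $13\zeta\le f/32$ for $n_0$ large. □

### C.3 Arbitrary Estimators

We reduce estimation to testing the size of an $\ell_1$ distance. Comparisons with an $\ell_1$ distance also underlie the lower bounds for transport values in [13, 14].

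We use the tolerant testing bound of Canonne, Jain, Kamath, and Li [2, Theorem 1.1 and Corollary 3.2], in the following special case. There is an absolute $\kappa_0\in(0,1/2]$ with this property. Let $n$ be sufficiently large, let $0<\delta\le\kappa_0$, and let $\bar r$ be uniform on $n$ points. Suppose a test, given i.i.d. samples from an unknown law $r$ on these points, distinguishes $\|r-\bar r\|_1\le\delta/100$ from $\|r-\bar r\|_1\ge\delta$ with probability at least $4/5$. Then it uses at least $\kappa_0n/(\delta^2\ln n)$ samples.

**Lemma C.3.** *Assume (C.6) and $\Gamma\ge1$. With $\theta=41L$ and $q=q^0$, every estimator $T$ satisfies*
$$\sup_p\mathbb E|T-\mathrm{CVA}_\theta|\gtrsim\frac{\Gamma f}{\sqrt{\ln n}}.$$

*Proof.* Put $\delta=\kappa_0f/\sqrt{\ln n}$. The testing problem then requires at least $N/\kappa_0>N$ samples. For $n_0$ large, $\zeta\le\delta/1000$.

Given a law $r$ on $V_0$, let $p$ equal $r/2$ on $V_0$ and $p^0$ on the chain. From $N$ samples of $r$ we can simulate $N$ samples of each of $p$ and $q^0$. For these marginals, (C.1) holds and $F=\|r-\bar r\|_1/4$. By (C.5),
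$$\Lambda\le0.05\,\Gamma\delta\ \text{ if }\|r-\bar r\|_1\le\delta/100,\qquad
\Lambda\ge0.12\,\Gamma\delta\ \text{ if }\delta\le\|r-\bar r\|_1\le4f.$$

Suppose $T$ has expected error at most $0.003\,\Gamma\delta$ for every $p$. By Markov's inequality, $\widehat\Lambda=1-aB(\mathrm{links})-T$ is within $0.03\,\Gamma\delta$ of $\Lambda$ with probability at least $9/10$. The empirical law $r_N$ satisfies $\mathbb E\|r_N-r\|_1\le f$. By McDiarmid's inequality, $\|r_N-r\|_1\le3f/2$ with probability at least $1-\exp(-n/8)\ge9/10$.

Declare $r$ far from uniform if $\|r_N-\bar r\|_1>2f$ or $\widehat\Lambda>0.08\,\Gamma\delta$. On the intersection of the two events above, this test is correct in both displayed cases, and also when $\|r-\bar r\|_1>4f$. It therefore succeeds with probability at least $4/5$ using $N$ samples, a contradiction. □

### C.4 Choice of Parameters

The left sides in Theorem 4.1 are nondecreasing in $d$, because extra dates can be given zero exposure and zero default probability. They are all $\gtrsim N^{-1/2}$. Indeed, with $d=1$, $q_1=1$, $X\in\{0,1\}$, and $g=c$, each problem is that of estimating a Bernoulli mean. This proves the theorem when $d$ or $N$ is bounded. We may therefore assume that both are large, with a threshold that may depend on $\varepsilon$ in part (ii).

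*Part (i).* Replace $d$ by $\min\{d,\lfloor N^{1/3}/2\rfloor\}$, which preserves the order of the claimed bound. Take
$$k=n=\lfloor d/2\rfloor,\qquad W=1,\qquad\lambda=1/2,\qquad L=26k^2f+8\ln N.$$
Then $kf\le1/8$, so (C.6) holds, and $kf\asymp\sqrt{d^3/N}$. Apply Lemma C.2, with $g$ the indicator of the links.

*Parts (ii) and (iii).* Let $\ell=\ln N$ and $d_*=\lfloor N/(625\ell^2)\rfloor$. For large $N$ we have $N\le d_*^4$ and $R(d_*,N)\asymp1$. Part (ii) at $d_*$ with $\varepsilon=1$ therefore implies both parts for all $d\ge d_*$. So assume $d\le d_*$, and take
$$n=\lfloor d/2\rfloor,\qquad L=26\ell.$$
Then $f\le1/(25\ell)$. There are two cases.

If $N\ge d^5$, take
$$k=n,\qquad W=1,\qquad\lambda=n^2f\le\tfrac14(d^5/N)^{1/2}.$$
Then $kf=\lambda/n$, $k^2f/\lambda=1$, and $\ln(W/\lambda)\le\ell$. So the conditions of Section 4.2 and (C.6) hold. Moreover, $kf\asymp\sqrt{d^3/N}\ge R(d,N)$. With $t=\ln(N/d^5)\ge0$,
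$$a\gtrsim\frac{1+t}{5\ln d+t}.$$
Hence $a\gtrsim1/\ln d$ always, and $a\gtrsim\varepsilon$ if $N\ge d^{5+\varepsilon}$. Also $\Gamma\gtrsim d/\ln d$, so $\Gamma\ge1$.

If $N<d^5$, then $\ell\asymp\ln d$. Take
$$k=\min\{n,\lfloor\sqrt{\ell/f}\rfloor\},\qquad W=\lfloor\min\{n/k,\ n^{1/4}\}\rfloor,\qquad\lambda=1/2.$$
Then $kW\le n$, $kf\le\sqrt{\ell f}\le1/5$, $13k^2f/\lambda\le L$, and $\ln(W/\lambda)\le L$. Also $k\ge\min\{n,\lfloor5\ell\rfloor\}$ is large. So the conditions again hold, and
$$kf\asymp\min\{nf,\sqrt{\ell f}\}\gtrsim R(d,N),\qquad a\asymp\frac{\ln(2W)}{\ln d}\gtrsim\frac1{\ln d}.$$
If $N\le d^{5-\varepsilon}$, then for large $d$,
$$n/k\ge(n^5/N)^{1/4}\ell^{-1/2}\ge d^{\varepsilon/5},\qquad n^{1/4}\ge d^{\varepsilon/5},$$
and so $a\gtrsim\varepsilon$. To check $\Gamma\ge1$, note that either $k\ge n^{3/4}$, or else $W=\lfloor n^{1/4}\rfloor$ and $a\gtrsim1$. In both situations $\Gamma\to\infty$ as $d\to\infty$.

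In each case $\Gamma f\asymp akf\gtrsim aR(d,N)$. Lemmas C.2 and C.3, with the bounds on $a$, now prove (ii) and (iii). □

## References

[1] Bansil, M., and Kitagawa, J. (2020) Quantitative stability in the geometry of semi-discrete optimal transport. arXiv:2002.02022.

[2] Canonne, C. L., Jain, A., Kamath, G., and Li, J. (2022) The price of tolerance in distribution testing. *Conference on Learning Theory*. Numbering refers to arXiv:2106.13414.

[3] Develin, M., and Sturmfels, B. (2004) Tropical convexity. *Documenta Mathematica* 9, 1–27.

[4] Eckstein, S., and Nutz, M. (2022) Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. *SIAM Journal on Mathematical Analysis* 54(6).

[5] Ghosal, P., Nutz, M., and Bernton, E. (2022) Stability of entropic optimal transport and Schrödinger bridges. *Journal of Functional Analysis* 283(9), 109622.

[6] Glasserman, P., and Yang, L. (2018) Bounding wrong-way risk in CVA calculation. *Mathematical Finance* 28(1). Numbering refers to the version of May 2015.

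[7] Gonzalez, T., and Mena, G. (2026) Statistical rates for entropic optimal transport in the discrete to subGaussian regime. arXiv:2609.26647.

[8] González-Sanz, A., Nutz, M., and Stromme, A. J. (2026) Finite-sample bounds for regularized optimal transport. arXiv:2606.25947.

[9] Granot, F., and Veinott, A. F. (1985) Substitutes, complements and ripples in network flows. *Mathematics of Operations Research* 10(3), 471–497.

[10] Groppe, M., and Hundrieser, S. (2024) Lower complexity adaptation for empirical entropic optimal transport. *Journal of Machine Learning Research* 25.

[11] Hsu, J., Morgenstern, J., Rogers, R., Roth, A., and Vohra, R. (2016) Do prices coordinate markets? *ACM Symposium on Theory of Computing*.

[12] Hundrieser, S., Staudt, T., and Munk, A. (2022) Empirical optimal transport between different measures adapts to lower complexity. arXiv:2202.10434.

[13] Leung, P. K., Okada, R., and Wong, S. L.-H. (2026) Minimax estimation in entropic optimal transport. arXiv:2612.36049.

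[14] Niles-Weed, J., and Rigollet, P. (2022) Estimation of Wasserstein distances in the spiked transport model. *Bernoulli* 28(4).

[15] Pooladian, A.-A., Divol, V., and Niles-Weed, J. (2023) Minimax estimation of discontinuous optimal transport maps: the semi-discrete case. arXiv:2301.11302.

[16] Rigollet, P., and Stromme, A. J. (2022) On the sample complexity of entropic optimal transport. arXiv:2206.13472.

[17] Stromme, A. J. (2023) Minimum intrinsic dimension scaling for entropic optimal transport. arXiv preprint.

[18] Taşkesen, B., Shafieezadeh-Abadeh, S., and Kuhn, D. (2023) Semi-discrete optimal transport: hardness, regularization and numerical solution. *Mathematical Programming* 199.

[19] van der Vaart, A. W., and Wellner, J. A. (1996) *Weak Convergence and Empirical Processes*. Springer, New York.
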